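# Testing Depolarizing Noise with Few Trusted Gates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghosh, Jackson and Datta showed that $\Theta(1/\varepsilon)$ queries decide whether a known $n$-qubit unitary $U$ is implemented perfectly or with depolarizing noise of diamond distance at least $\varepsilon$. Their tester applies a flawless $U^\dagger$. We show that this rate is lost when the tester is much smaller than the circuit under test. Allow one query and $s$ trusted gates per trial, together with ancillas, adaptivity between trials and unlimited classical computation. Let $s\ge n$ and $s,1/\varepsilon\le 2^{cn}$. For all but a $2^{-s}$ fraction of brickwork circuits of depth at least $Cns\log^{10}(s/\varepsilon)$, the query complexity is $\Theta\big(1/(\varepsilon^2\log(1/\varepsilon))\big)$. A single random one-qubit gate attains this rate for every $U$. For worst-case targets, we also determine the tradeoff between queries, trusted gates and consecutive uses of the black box, up to a factor polylogarithmic in $2^n/\varepsilon$. All query bounds extend to tolerant testing.

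---

Testing a unitary channel in the diamond distance generally takes a number of queries exponential in the number of qubits [2–4]. Ghosh, Jackson and Datta [1] showed that a depolarizing noise assumption removes this dependence. Standard testing then costs $\Theta(1/\varepsilon)$ queries, and tolerant testing costs $\Theta(\varepsilon_2/(\varepsilon_2-\varepsilon_1)^2)$.

These counts treat the tester's own gates as free. The tester of Ref. [1] measures in a basis rotated by the target $U$, so it needs a noiseless inverse of the circuit it is checking. Its authors point out this computational cost and ask what can be done without access to $U^\dagger$. Since $U$ is known, the question needs a restriction that stops the tester from building $U^\dagger$. We use a budget of $s$ trusted gates per trial.

In this Letter, we show that for sufficiently deep random circuits and one query per trial, the whole budget is worth no more than one gate, up to a constant factor. The optimal rate is then $1/(\varepsilon^2\ln(1/\varepsilon))$, and we identify the leading constant in the corresponding Fisher information. For worst-case targets, we find how larger budgets and $m$ consecutive uses of the black box restore the rate of Ref. [1]. Consecutive uses give no advantage when gates are free [1], but under a small budget they save a factor of nearly $m$. Table I summarizes the results.

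| Target | Tester | Queries | Source |
|---|---|---|---|
| Any | Gates are free | $\Theta(\varepsilon_2/\Delta^2)$ | Ref. [1] |
| Random circuit of depth $\ge Cns\ell^{10}$, with $\ell\le cn$ | $s\ge n$, $m=1$ | $\Theta\big(1/(\Delta^2\ln(e/\varepsilon_2))\big)$ | Ths. 1, 2 |
| Worst case | $s\le d$, $m\le1/\varepsilon_2$ | $\dfrac{\varepsilon_2/\Delta^2}{m\varepsilon_2\ln(e/m\varepsilon_2)+s/d}$, within a factor $O(\log^8(d/\varepsilon_2))$ | Ths. 1, 3 |

**Table I.** Query complexity at constant error probability. Here $d=2^n$, $\Delta=\varepsilon_2-\varepsilon_1$ and $\ell=\lceil\log_2\max(s,1/\varepsilon_2)\rceil$. Standard testing is the case $\varepsilon_1=0$.

The rate $1/\varepsilon$ comes from *dark* outcomes, which noise can produce but the ideal circuit almost never does. Our main technical result is that no small experiment, however well tailored to a random circuit, has more dark outcomes than Porter–Thomas statistics predict.

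Several earlier results are close to ours. Cross-entropy benchmarking [5] uses a fixed measurement, and Rinott, Shoham and Kalai [6] analysed its maximum-likelihood version in the Porter–Thomas model. Our lower bound covers every small measurement, including those that depend on $U$. Our upper bounds use the conditional one-qubit states of Huang, Preskill and Soleimanifar [7].

Incompressibility theorems [8, 9] show that a small circuit cannot tell a random circuit from the completely depolarizing channel. We borrow their union bound over small circuits. Those theorems charge for the entire decision procedure, whereas here classical processing is free and the two channels are easy to tell apart.

Sen and Hunter-Jones [10] and Hung [11] proved that a fixed output probability of a random circuit converges to the Porter–Thomas law. We need multiplicative lower-tail bounds for many amplitudes jointly, down to exponentially small scales. We obtain them by an integration by parts in the style of Meckes's infinitesimal Stein method [12]. Like Ref. [11], we use the Haar invariance of individual gates.

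***Preliminaries:*** Let $n\ge2$ and $d=2^n$. Write $\mathcal N_U(\rho)=U\rho U^\dagger$ and $\mathcal N_\lambda(\rho)=(1-\lambda)\rho+\lambda\operatorname{Tr}(\rho)\,\mathbb I/d$. These channels commute, and $d_\diamond(\mathcal N_U\circ\mathcal N_\lambda,\mathcal N_U)=2\lambda(1-d^{-2})$ [1]. The Hilbert–Schmidt norm is $\|\cdot\|_2$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

For even $n$, a *brickwork random circuit* of depth $D$ is a product of $D$ independent steps [9]. Each step applies independent Haar-random $\mathrm{SU}(4)$ gates to the pairs $(1,2),(3,4),\dots$ and then to the pairs $(2,3),\dots,(n,1)$.

***The problem:*** A black box implements $\mathcal N_U\circ\mathcal N_\lambda$, where $U$ is known and $\lambda\in[0,1]$ is not.

**Problem 1.** Given $0\le\varepsilon_1<\varepsilon_2<1$ and $0<\delta\le1/3$, decide with error probability at most $\delta$ whether the diamond distance from the box to $\mathcal N_U$ is at most $\varepsilon_1$ or at least $\varepsilon_2$.

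Put $\Delta=\varepsilon_2-\varepsilon_1$ and $\lambda_i=\varepsilon_i/(2(1-d^{-2}))$. The two hypotheses are $\lambda\le\lambda_1$ and $\lambda\ge\lambda_2$.

***Access Models:*** An *$(s,m)$-trial* has four steps.

1. Initialize the system and any number of ancilla qubits to $|0\rangle$, and apply a circuit.
2. Apply the box $j$ times in a row to the system, where $1\le j\le m$.
3. Apply a second circuit.
4. Measure every qubit in the computational basis.

The two circuits contain at most $s$ gates in total. Each gate is an arbitrary noiseless unitary on any two qubits. Mid-circuit measurements and feed-forward are covered by deferring measurements, provided that their logic is counted among the gates.

An *$(s,m)$-tester* runs a sequence of such trials. It may choose each trial, and its final answer, by an arbitrary randomized computation on $U$ and the earlier outcomes. Its query complexity $N$ is its largest total number of uses of the box. When $s$ is unrestricted, this includes all the access models of Ref. [1].

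The outcome $x$ of a trial has distribution

$$P_\mu(x)=(1-\mu)p_x+\mu q_x,\qquad \mu=1-(1-\lambda)^j. \tag{1}$$

Here $p$ is the noiseless distribution, and $q$ is the distribution when step 2 is completely depolarizing. We measure the weight of dark outcomes by

$$F(\beta)=\sum_{x:\,q_x>0}q_x\,e^{-\beta p_x/q_x},\qquad\beta\ge0. \tag{2}$$

If $p_x/q_x$ followed the Porter–Thomas (unit exponential) law under $q$, then $F(\beta)$ would equal $1/(1+\beta)$. The Fisher information of the trial is $I(\mu)=\sum_x(p_x-q_x)^2/P_\mu(x)$.

***Results:*** For $m\le1/\varepsilon_2$, define

$$N_*(\theta)=\frac{\varepsilon_2\ln(1/\delta)}{\Delta^2}\cdot\frac{1}{m\varepsilon_2\ln\frac{e}{m\varepsilon_2}+\theta}. \tag{3}$$

At $m=\lfloor1/\varepsilon_2\rfloor$ and $\theta\le1$, this has the same order as the optimal rate of Ref. [1].

**Theorem 1 (Upper Bound).** *For every $U$, every $1\le s\le d$ and every $m\le1/\varepsilon_2$, an ancilla-free, non-adaptive $(s,m)$-tester solves Problem 1 with $O(N_*(s/d))$ queries. In particular, one gate and one query per trial achieve*

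$$N=O\!\left(\frac{\ln(1/\delta)}{\Delta^2\ln(e/\varepsilon_2)}\right).$$

*Proof.* Expand $U^m|0^n\rangle=\sum_{u\in\{0,1\}^{n-1}}a_u|u\rangle|\chi_u\rangle$, where the $|\chi_u\rangle$ are one-qubit unit vectors. Use whichever of Algorithms 1 and 2 is cheaper. Appendix B gives the analysis. ∎

> **Algorithm 1: one random gate.** In each trial, apply the box $m$ times to $|0^n\rangle$. Apply a Haar-random gate $R$ to the last qubit and measure, obtaining $(u,v)$. Record $y=|\langle v|R|\chi_u\rangle|^2$. After all trials, run the likelihood-ratio test of $\lambda_1$ against $\lambda_2$.

> **Algorithm 2: partial inversion.** Let $r=\max(0,\lfloor\log_2s\rfloor-1)$, and let $\mathcal U$ be the set of strings $u$ whose first $n-1-r$ bits vanish. In each trial, apply the box $m$ times to $|0^n\rangle$. Controlled on the last $r$ bits of $u$, rotate the last qubit so that $|\chi_u\rangle$ becomes a multiple of $|0\rangle$ for each $u\in\mathcal U$. Measure, and record whether $u\in\mathcal U$ and $v=1$. After all trials, run the likelihood-ratio test.

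Our main result is that Algorithm 1 is optimal for random circuits.

**Theorem 2 (Random Circuits, Optimality).** *Let $n$ be even, and let $s,\ell$ be integers with $n\le s\le2^\ell$ and $\ell\le cn$. Let $U$ be a brickwork random circuit of depth at least $Cns\ell^{10}$. With probability at least $1-2^{-s}$, the following all hold.*

*(a) Every $(s,1)$-trial has $F(\beta)\le(1+C/\ell)/(1+\beta)$ for all $0\le\beta\le2^\ell$.*

*(b) Every $(s,1)$-trial has $I(\lambda)\le\ln(1/\lambda)+C$ for all $2^{-\ell}\le\lambda\le1/2$.*

*(c) Whenever $\varepsilon_2\ge2^{-\ell}$, every $(s,1)$-tester for Problem 1 needs*

$$N=\Omega\!\left(\frac{\ln(1/\delta)}{\Delta^2\ln(e/\varepsilon_2)}\right).$$

*The leading constant in (b) is optimal. For every $U$, a Haar-random rotation of $b\le n$ output qubits gives average Fisher information at least $(1-2^{-b})\ln(1/\lambda)-C$ for $0<\lambda\le1/2$.*

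*Proof.* The $k$th moment of $F(\beta)$ involves $k$ amplitudes of $U$, which are typically almost orthogonal linear functionals. Differentiating with respect to many gates in the circuit gives a differential inequality for their joint Laplace transform. The inequality bounds the moment by roughly $(1+\beta)^{-k}$, which permits a union bound over all trials. Appendix C.3 gives the details, and Appendix B.2 proves the last claim. ∎

For polynomial $s$ and inverse-polynomial $\varepsilon_2$, depth $ns\,\mathrm{polylog}\,n$ suffices. Depth $O(sn^{11})$ covers all $\varepsilon_2\ge2^{-cn}$. In contrast, a budget of $nD$ gates inverts a depth-$D$ target and recovers the rate of Ref. [1].

**Theorem 3 (Worst-Case Tradeoff).** *Let $1\le s\le d$, $m\le1/\varepsilon_2$ and $\ell=\lceil\log_2(d/\varepsilon_2)\rceil$. There is a target $U$ for which every $(s,m)$-tester for Problem 1 needs $\Omega(N_*(s\ell^8/d))$ queries.*

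*Proof.* We fix the spectrum of $U$, choose its eigenbasis at random, and apply the same argument to each power of $U$. See Appendix C.4. ∎

Theorems 1 and 3 always agree within a factor $O(\ell^8)$. They agree within a constant factor when $s\ell^8\le dm\varepsilon_2$.

***Conclusion and Discussion:*** The depolarizing assumption makes testing independent of the dimension even with one trusted gate, although the classical processing may take exponential time. With one query per trial, reaching the rate $1/\varepsilon$ for a deep random circuit requires a trusted circuit whose size grows almost linearly with the target's depth, in the range of Theorem 2. The lower bounds also apply to every noise model that contains depolarizing noise.

Two restrictions in our model are necessary. First, if classical computation *during* a trial is free, the tester can measure $u$ and then test the last qubit against $|\chi_u\rangle$, as in Ref. [7]. Second, if two queries may be made in parallel, it can run a swap test on the two outputs using $n$ gates and Bell measurements [15]. Either test has no false alarms and detects noise with probability $\Theta(\lambda)$, so it needs only $O(1/\varepsilon)$ queries.

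A factor $O(n^2\ell^{10})$ separates the budget ruled out by Theorem 2 from the cost of inverting the target. We have also not proved the lower bound for $m>1$ when the target is a random circuit, or when trusted gates are placed between consecutive queries.

## Appendix A: Lemmas

### 1. Random Unitaries

**Lemma A.1 (Concentration [13, Th. 5.17]).** *If $f:\mathrm U(d)\to\mathbb R$ is $K$-Lipschitz for $\|\cdot\|_2$, then under Haar measure $\Pr(|f-\mathbb Ef|\ge u)\le2e^{-cdu^2/K^2}$. Consequently $\|f-\mathbb Ef\|_{L^t}\le CK\sqrt{t/d}$ for $t\ge1$.*

**Lemma A.2 (Moments of Random Circuits).** *Let $2\le t\le c2^{2n/5}$. Let $A$ be a brickwork random circuit of depth at least $Cnt\log^7t$, multiplied by an independent uniform phase. Let $f$ be a polynomial of degree at most $2t$ in the entries of $A$ and $\bar A$, and let $\|f\|_{\rm coef}$ be the sum of the absolute values of its coefficients. Then*

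$$|\mathbb Ef(A)-\mathbb E_{\rm Haar}f|\le d^{-5t}\|f\|_{\rm coef}.$$

*Proof.* Corollary 1.6 of Ref. [9] states that, for $2\le t'\le c2^{2n/5}$, the operators $\mathbb E[A^{\otimes t'}\otimes\bar A^{\otimes t'}]$ for one step and for Haar measure differ by at most $1-c/\log^7t'$ in operator norm. For $t'=1$ they are equal. The difference at depth $D$ is the $D$th power of the one-step difference. Hence each monomial of bidegree $(t',t')$ with $t'\le t$ has error at most $d^{-5t}$. Monomials with unequal degrees in $A$ and $\bar A$ have mean zero under both distributions. ∎

### 2. Depolarizing Channel

**Lemma A.3.** *Let $j\le1/\varepsilon_2$ and $\mu_i=1-(1-\lambda_i)^j$. Then*

$$\tfrac16j\Delta\le\mu_2-\mu_1\le j\Delta,\qquad \tfrac16j\varepsilon_2\le\mu_2\le\tfrac23j\varepsilon_2.$$

*Proof.* We have $\lambda_i/\varepsilon_i\in[\frac12,\frac23]$ whenever $\varepsilon_i>0$, with the same ratio for both indices. For $\lambda\le\lambda_2$, we have $(1-\lambda)^{j-1}\ge1-j\lambda_2\ge1/3$. So $d\mu/d\lambda\in[j/3,j]$ on this interval, and both claims follow by integration. ∎

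**Lemma A.4 (Fisher Information).** *For every trial and $0<\mu\le2/3$,*

$$(1-\mu)^2I(\mu)=\int_0^\infty e^{-\mu t}F((1-\mu)t)\,dt-1. \tag{A1}$$

*Moreover,*

$$\frac1{(1-\mu)^2}\int_0^\infty\frac{e^{-\mu t}\,dt}{1+(1-\mu)t}=\ln\frac1\mu+O(1). \tag{A2}$$

*Proof.* Since $P_\mu-q=(1-\mu)(p-q)$, the left side of (A1) equals $\sum_xq_x^2/P_\mu(x)-1$. Integrating (2) term by term gives the same expression.

For (A2), restrict the integral to $t\le1/\mu$ and replace $e^{-\mu t}$ by $1$. Each change costs at most $3$. The resulting integral is $\ln(1/\mu)/(1-\mu)$, and $\mu\ln(1/\mu)$ is bounded. ∎

### 3. A Differential Inequality

We regard $\mathbb C^r$ as $\mathbb R^{2r}$, so that the quadratic form $|v|^2$ has trace $2r$.

**Lemma A.5.** *Let $z\in\mathbb C^r$ be a bounded random vector, and let $Q$ be a random real quadratic form with $0\le Q(v)\le\kappa|v|^2$. Let $0<\eta\le1/2$. Suppose that $\Pr(|Q(v)-1|>\eta/2)\le\xi$ for each fixed unit vector $v$, and that for all $\beta>0$,*

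$$\mathbb E\big[|z|^2e^{-\beta|z|^2}\big]\ge\mathbb E\big[\big(\tfrac12\operatorname{tr}Q-\beta Q(z)\big)e^{-\beta|z|^2}\big]. \tag{A3}$$

*Then*

$$\mathbb Ee^{-\beta|z|^2}\le(1+\beta)^{-(1-2\eta)r}+2(1+\kappa)81^r\xi.$$

*Proof.* The unit sphere has a $1/4$-net with at most $9^{2r}$ points. The supremum of $|Q(v)-1|$ over the sphere is at most twice its maximum over the net. So, except on an event of probability $\xi'\le81^r\xi$, we have

$$\tfrac12\operatorname{tr}Q\ge(1-\eta)r,\qquad Q(z)\le(1+\eta)|z|^2.$$

On the exceptional event, we use $\operatorname{tr}Q\ge0$ and $\beta Q(z)e^{-\beta|z|^2}\le\kappa$.

Put $\phi(\beta)=\mathbb Ee^{-\beta|z|^2}$ and $\phi_0=2(1+\kappa)\xi'$. Then (A3) gives

$$-\big(1+(1+\eta)\beta\big)\phi'\ge(1-\eta)r\phi-(r+\kappa)\xi'\ge(1-\eta)r(\phi-\phi_0).$$

Therefore $(\phi-\phi_0)(1+(1+\eta)\beta)^a$ is nonincreasing, where $a=(1-\eta)r/(1+\eta)\ge(1-2\eta)r$. Its value at $\beta=0$ is at most $1$. ∎

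## Appendix B: Upper Bounds

### 1. Proof of Theorem 1

In both algorithms, the recorded value has a density of the form $f_\mu=(1-\mu)f_0+\mu f_1$. The ratio $f_{\mu_2}/f_{\mu_1}$ is an increasing function of $f_1/f_0$, whose distribution is stochastically increasing in $\mu$. The errors of the likelihood-ratio test are therefore largest at $\mu_1$ and $\mu_2$.

Apply Markov's inequality to the square root of the likelihood ratio and of its reciprocal. After $L$ trials, each error is at most $(1-h)^L$, where

$$h=\frac12\int\big(\sqrt{f_{\mu_1}}-\sqrt{f_{\mu_2}}\big)^2\ge\frac14\int\frac{(f_{\mu_1}-f_{\mu_2})^2}{f_{\mu_1}+f_{\mu_2}}.$$

Since $h\le1$, it suffices to make $N=mL=O(m\ln(1/\delta)/h)$ queries.

*Algorithm 1.* For fixed $u$ and $v$, the number $|\langle v|R|\chi_u\rangle|^2$ is uniform on $[0,1]$. Given $u$, the noiseless state produces $v$ with exactly this probability, whereas the maximally mixed state produces it with probability $1/2$. Hence $f_\mu(y)=2(1-\mu)y+\mu$. Restricting to $y\le1/4$ and using Lemma A.3,

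$$h\ge\frac{(\mu_2-\mu_1)^2}{32}\int_0^{1/4}\frac{dy}{2y+\mu_2}\ge c\,m^2\Delta^2\ln\frac e{m\varepsilon_2}.$$

*Algorithm 2.* For $r\ge1$, the controlled operation is a uniformly controlled $Z$ rotation followed by a uniformly controlled $Y$ rotation. Each uses $2^r$ CNOTs and $2^r$ one-qubit rotations [14]. After merging, there are at most $2^{r+1}\le s$ gates. For $r=0$, one gate suffices.

The recorded event never occurs without noise, so its probability is $\mu2^r/d$. As $2^r\ge s/4$,

$$h\ge\frac{2^r}{d}\cdot\frac{(\mu_2-\mu_1)^2}{8\mu_2}\ge c\,\frac sd\cdot\frac{m\Delta^2}{\varepsilon_2}.$$

The larger of the two bounds on $h$ gives $N=O(N_*(s/d))$. ∎

### 2. The Leading Constant

Apply the box once to $|0^n\rangle$. Then apply a recorded Haar-random unitary to the last $b$ qubits, and put $K=2^b$. Let $u$ denote the outcome on the other qubits.

The distribution $q$ is uniform, and $p_x/q_x=w_uKy$. Here $w_u$ is $d/K$ times the ideal probability of $u$, so it has mean $1$ under $q$. For every $u$, the variable $y$ has density $(K-1)(1-y)^{K-2}$. Jensen's inequality in $w_u$ and the bound $e^{-y}\ge1-y$ give

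$$\mathbb EF(\beta)\ge\mathbb Ee^{-\beta Ky}\ge\frac{K-1}{K-1+\beta K}\ge\frac{1-1/K}{1+\beta}.$$

Lemma A.4 now gives $\mathbb EI(\lambda)\ge(1-2^{-b})\ln(1/\lambda)-C$. ∎

## Appendix C: Lower Bounds

### 1. From Dark Outcomes to Queries

**Lemma C.1.** *Let $m\le1/\varepsilon_2$. Suppose that every $(s,m)$-trial satisfies $F(\beta)\le C\big(\frac1{1+\beta}+\theta\big)$ for all $\beta\ge0$. Then every $(s,m)$-tester needs $\Omega(N_*(\theta))$ queries.*

*Proof.* Lemma A.4 gives $I(\mu)\le C(\ln(e/\mu)+\theta/\mu)$ for $\mu\le2/3$. Consider a trial with $j$ queries. Bounding relative entropy by the $\chi^2$-divergence and using Lemma A.3,

$$D_{KL}(P_{\mu_1}\|P_{\mu_2})\le(\mu_2-\mu_1)^2I(\mu_2)\le j\cdot\frac{C\Delta^2}{\varepsilon_2}\Big(j\varepsilon_2\ln\frac e{j\varepsilon_2}+\theta\Big).$$

The function $x\ln(e/x)$ increases on $(0,1]$, so we may replace $j$ by $m$ inside the parentheses.

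We finish as in Ref. [1]. Condition on the tester's random seed and apply the chain rule. The relative entropy between the transcripts at $\lambda_1$ and $\lambda_2$ is at most $CN\ln(1/\delta)/N_*(\theta)$. By data processing, a correct tester makes it at least $(1-2\delta)\ln\frac{1-\delta}{\delta}\ge c\ln(1/\delta)$. ∎

### 2. Controlling All Small Trials at Once

For the rest of the appendix, let $\ell\ge2$ and $n,s,m\le2^\ell$. Set

$$\eta=\ell^{-2},\qquad k=C_0s\ell^2,$$

where the absolute integer constant $C_0$ is chosen in Lemma C.3.

Call a random unitary $V$ *diffuse* if it has the following property. For every $r\le k$ and all traceless, Hilbert–Schmidt orthonormal matrices $Y_1,\dots,Y_r$, the vector with entries $z_a=\sqrt d\operatorname{Tr}(VY_a)$ satisfies

$$\mathbb Ee^{-\beta|z|^2}\le2(1+\beta)^{2\eta k-r}\qquad(0\le\beta\le2^\ell). \tag{C1}$$

By Lemma A.5, it suffices to find, for each such family, a form $Q$ satisfying that lemma's hypotheses with

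$$2(1+\kappa)81^k\xi\le2^{-(\ell+1)k}. \tag{C2}$$

**Lemma C.2 (One Trial).** *Fix a trial with $j$ queries, and suppose that $V=U^j$ is diffuse. For $0\le\beta\le2^\ell$,*

$$\big(\mathbb EF(\beta)^k\big)^{1/k}\le\Big(1+\frac C\ell\Big)\Big(\frac1{1+\beta}+\frac k{\eta^3d}\Big).$$

*Proof.* Let $|\psi\rangle$ be the state entering the box. Let $\{|\varphi_x\rangle\}$ be the orthonormal basis in which its output is measured. Put $X_x=\operatorname{Tr}_{\rm anc}|\psi\rangle\langle\varphi_x|$. Then

$$p_x=|\operatorname{Tr}VX_x|^2,\qquad q_x=\|X_x\|_2^2/d.$$

Discard outcomes with $X_x=0$, and let $\hat X_x=X_x/\|X_x\|_2$. Thus $p_x/q_x=d|\operatorname{Tr}V\hat X_x|^2$. For every matrix $B$,

$$\sum_xq_x|\operatorname{Tr}B\hat X_x|^2=\frac1d\big\|(B\otimes\mathbb I)|\psi\rangle\big\|^2\le\frac{\|B\|_\infty^2}d. \tag{C3}$$

Draw $x_1,\dots,x_k$ independently from $q$, and write $\hat X_i=\hat X_{x_i}$. Then

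$$\mathbb E_VF(\beta)^k=\mathbb E_x\mathbb E_V\exp\Big(-\beta d\sum_{i\le k}|\operatorname{Tr}V\hat X_i|^2\Big).$$

Keep the index $i$ if $\sum_{i'<i}|\operatorname{Tr}\hat X_{i'}^\dagger\hat X_i|^2\le\eta^3$. By (C3) and Markov's inequality, each index is rejected with probability at most $k/(\eta^3d)$, conditionally on the earlier draws. The number $g$ of kept indices therefore satisfies

$$\mathbb E_x(1+\beta)^{-g}\le\Big(\frac1{1+\beta}+\frac k{\eta^3d}\Big)^k. \tag{C4}$$

The Gram matrix $G$ of the kept matrices has $\|G-\mathbb I\|_2^2\le2k\eta^3$. So at most $2k\eta$ of its eigenvalues lie below $1-\eta$.

The sum of the rank-one projectors onto the kept matrices has the same nonzero eigenvalues as $G$. It therefore dominates $1-\eta$ times the projector onto a subspace of dimension at least $g-2k\eta$. Intersect that subspace with the traceless matrices. We obtain orthonormal traceless $Y_1,\dots,Y_r$, with $r\ge g-2k\eta-1$, such that for every $V$,

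$$\sum_{i\le k}|\operatorname{Tr}V\hat X_i|^2\ge(1-\eta)\sum_{a\le r}|\operatorname{Tr}VY_a|^2.$$

By (C1), the inner expectation over $V$ is at most

$$2(1-\eta)^{-k}(1+\beta)^{4\eta k+1-g}.$$

Apply (C4) and take $k$th roots. The prefactor is at most $2^{1/k}(1-\eta)^{-1}(1+2^\ell)^{4\eta+1/k}\le1+C/\ell$. ∎

**Lemma C.3 (All Trials).** *Suppose that $U^j$ is diffuse for each $1\le j\le m$. With probability at least $1-2^{-s}$, every $(s,m)$-trial satisfies*

$$F(\beta)\le\Big(1+\frac C\ell\Big)\Big(\frac1{1+\beta}+\frac{Cs\ell^8}d\Big)\qquad(0\le\beta\le2^\ell).$$

*Proof.* Idle ancillas can be removed, leaving at most $2s$. Restrict the gates to an operator-norm $2^{-5\ell}$-net of $\mathrm U(4)$, which has $2^{O(\ell)}$ elements. Restrict $\beta$ to multiples of $2^{-\ell}$. Counting gates, their positions, and the values of $j$ and $\beta$ gives at most $2^{C_1s\ell}$ cases, for an absolute integer $C_1$.

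In each case, Markov's inequality shows that $F(\beta)$ exceeds $e^{1/\ell}$ times the bound of Lemma C.2 with probability at most $e^{-k/\ell}$. Take $C_0=C_1+1$. Then all these events together have probability at most $2^{-s}$.

To pass to arbitrary gates, observe that $\sqrt{F(\beta)}$ is the Euclidean norm of the vector with entries $\gamma(\sqrt{p_x},\sqrt{q_x})$, where

$$\gamma(a,b)=b\,e^{-\beta a^2/(2b^2)},\qquad\gamma(a,0)=0.$$

Direct differentiation gives $|\partial_a\gamma|\le\sqrt\beta$ and $|\partial_b\gamma|\le2$.

Rounding the gates moves the final state vector by at most $s2^{-5\ell}$. This is also true when step 2 is replaced by an isometric dilation of the completely depolarizing channel. So each of the vectors $\sqrt p$ and $\sqrt q$ moves by at most $s2^{-5\ell}$. As $F\le1$, the value of $F$ changes by at most

$$2(\sqrt\beta+2)s2^{-5\ell}\le2^{-2\ell}.$$

Finally, $F$ is nonincreasing, so we may round $\beta$ down. Both rounding errors are absorbed by the factor $1+C/\ell$. ∎

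### 3. Random Circuits

**Lemma C.4.** *Under the hypotheses of Theorem 2, $U$ is diffuse.*

*Proof.* Let $t=4\ell k$ and $T=C_2t\ell^4$, for a large absolute integer $C_2$. Both numbers are $2^{O(\ell)}$. Taking $c$ small in the hypothesis $\ell\le cn$ therefore ensures that Lemma A.2 applies, that $64k^4T^3\le d$, and that $3/d^2\le\eta/8$.

Split the circuit into independent pieces,

$$U=AM_{2T}\cdots M_1.$$

Each block $M_j$ has depth $O(n)$, enough for Lemma A.2 at order $2$. The remainder $A$ is deep enough for that lemma at order $t$. The required depth is $O(nT+nt\log^7t)=O(ns\ell^{10})$. We multiply $A$ by a uniform phase, which does not affect (C1).

Fix $Y_1,\dots,Y_r$ as in (C1). Let $Z$ be the Pauli operator on the first qubit, and put

$$W_j=M_j\cdots M_1,\qquad H_j=W_j^\dagger ZW_j.$$

*Choosing almost orthogonal directions.* Call $j$ good if

$$|\operatorname{Tr}(Y_a^\dagger H_iH_jY_b)|\le\frac1{kT}\qquad\text{for all }i<j\text{ and }a,b\le r.$$

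Let $J$ consist of the first $T$ good indices, or of all good indices if there are fewer than $T$. Whether $j\in J$ depends only on $H_1,\dots,H_j$.

Given the earlier blocks, each of these traces has the form $\operatorname{Tr}(M_j^\dagger ZM_jB)$, with $B$ fixed and $\|B\|_2\le1$. For Haar-random $M_j$, its mean square is at most $d/(d^2-1)$. Its squared modulus is a polynomial of degree $4$ with coefficient norm at most $d^4$. By Lemma A.2, its actual mean square is at most $2/d$.

Markov's inequality and a union bound show that $j$ fails to be good with conditional probability at most $4k^4T^3/d\le1/16$. If $|J|<T$, more than $T$ of the $2T$ indices fail. Hence

$$\Pr(|J|<T)\le2^{2T}16^{-T}=4^{-T}. \tag{C5}$$

*Integration by parts.* The replacement $M_j\mapsto e^{i\vartheta Z}M_j$ preserves the distribution of $M_j$, because the last gate on the first qubit is Haar-random. It leaves $H_1,\dots,H_j$ unchanged and sends $U$ to $Ue^{i\vartheta H_j}$. Thus it sends $z$ to $z\cos\vartheta+w_j\sin\vartheta$, where

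$$(w_j)_a=\sqrt d\operatorname{Tr}(iUH_jY_a).$$

It follows that $\mathbb E\big[\mathbf 1_{j\in J}\,e^{-\beta|z\cos\vartheta+w_j\sin\vartheta|^2}\big]$ does not depend on $\vartheta$. Differentiating twice at $\vartheta=0$ gives

$$\mathbb E\Big[\mathbf 1_{j\in J}\big(|z|^2-|w_j|^2+2\beta(\operatorname{Re}\langle z,w_j\rangle)^2\big)e^{-\beta|z|^2}\Big]=0.$$

Define

$$Q(v)=\frac2T\sum_{j\in J}(\operatorname{Re}\langle v,w_j\rangle)^2.$$

Then $\frac12\operatorname{tr}Q=\frac1T\sum_{j\in J}|w_j|^2$. Summing the preceding identity over $j$ and using $|J|\le T$ proves (A3).

*Concentration of $Q$.* For a unit vector $v$, put $Y=\sum_a\bar v_aY_a$ and $B_j=iW_{2T}H_jY$. Then $\|B_j\|_2=1$ and

$$Q(v)=\frac{2d}T\sum_{j\in J}(\operatorname{Re}\operatorname{Tr}AB_j)^2.$$

In particular, we may take $\kappa=2d^2$.

Condition on blocks for which $|J|=T$. For distinct $i,j\in J$,

$$|\operatorname{Tr}B_i^\dagger B_j|\le\frac{(\sum_a|v_a|)^2}{kT}\le\frac1T.$$

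The Gram matrix of these $B_j$ thus has norm at most $2$. So $\sqrt{Q(v)}$ is a $2\sqrt{d/T}$-Lipschitz function of $A$.

Suppose first that $A$ is Haar-random. Then $\mathbb E(\operatorname{Re}\operatorname{Tr}AB_j)^2=1/(2d)$, so $\mathbb EQ(v)=1$. Lemma A.1 gives $\operatorname{Var}\sqrt{Q(v)}\le C/T$, and hence $|\mathbb E\sqrt{Q(v)}-1|\le C/T$. A second application gives $\|\sqrt{Q(v)}-1\|_{L^{2t}}\le C\sqrt{t/T}$. By Cauchy–Schwarz, for $C_2$ large enough,

$$\|Q(v)-1\|_{L^t}\le\|\sqrt{Q(v)}-1\|_{L^{2t}}\,\|\sqrt{Q(v)}+1\|_{L^{2t}}\le\eta/8.$$

Now return to the circuit $A$. The polynomial $(Q(v)-1)^t$ has degree at most $2t$. Its coefficient norm is at most $(3d^3)^t$, since the absolute values of the entries of each $B_j$ sum to at most $d$. Lemma A.2 gives

$$\mathbb E(Q(v)-1)^t\le(\eta/8)^t+(3/d^2)^t\le2(\eta/8)^t.$$

As $t$ is even, Markov's inequality and (C5) show that we may take

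$$\xi=2\cdot4^{-t}+4^{-T}\le3\cdot2^{-8\ell k}.$$

Finally, $k\ge s\ge n$ gives $d^2\le4^k$. Therefore, for $\ell\ge2$,

$$2(1+\kappa)81^k\xi\le18\cdot324^k\,2^{-8\ell k}\le2^{-(\ell+1)k}.$$

This is (C2). ∎

*Proof of Theorem 2.* Apply Lemmas C.3 and C.4 with $m=1$. For small $c$, the term $Cs\ell^8/d$ is at most $1/(\ell(1+2^\ell))$. This proves (a).

Since $F$ is nonincreasing, (a) implies

$$F(\beta)\le\Big(1+\frac C\ell\Big)\Big(\frac1{1+\beta}+2^{-\ell}\Big)\qquad\text{for all }\beta\ge0.$$

For $2^{-\ell}\le\lambda\le1/2$, Lemma A.4 gives $I(\lambda)\le(1+C/\ell)(\ln(1/\lambda)+C)$. As $\ln(1/\lambda)\le\ell$, this proves (b). Lemma C.1 with $\theta=2^{-\ell}\le\varepsilon_2$ proves (c). ∎

### 4. Worst-Case Targets

*Proof of Theorem 3.* If $s\ell^8\ge cd$, the trivial bound $F\le1$ already supplies the hypothesis of Lemma C.1. We may therefore assume that $s\ell^8<cd$, with $c$ as small as needed.

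Choose a diagonal unitary $\Lambda$ such that

$$|\operatorname{Tr}\Lambda^j|\le\eta d/8\qquad(1\le j\le2m). \tag{C6}$$

Independent uniform diagonal phases satisfy this with positive probability. Indeed, Hoeffding's inequality bounds the failure probability by $8m\,e^{-c'\eta^2d}$ for an absolute $c'>0$, and $m\le2^\ell$.

Let $U=W\Lambda W^\dagger$, with $W$ Haar-random. We show that $V=U^j$ is diffuse for each $j\le m$.

*Integration by parts.* Fix $Y_1,\dots,Y_r$ as in (C1), and let $H$ range over an orthonormal basis of the Hermitian matrices. The distribution of $V$ is invariant under $V\mapsto e^{i\vartheta H}Ve^{-i\vartheta H}$. The first derivative of $z$ along this flow is $w_H$, where

$$(w_H)_a=\sqrt d\operatorname{Tr}(i[H,V]Y_a).$$

We have $\sum_H[H,[H,V]]=2dV-2\operatorname{Tr}(V)\mathbb I$, and the $Y_a$ are traceless. So the second derivatives of $z$ sum to $-2dz$. Differentiate $\mathbb Ee^{-\beta|z|^2}$ twice along each flow and sum over $H$. This gives (A3), with equality, for

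$$Q(v)=\frac1d\sum_H(\operatorname{Re}\langle v,w_H\rangle)^2.$$

*Concentration of $Q$.* For a unit vector $v$, put $Y=\sum_a\bar v_aY_a$. Then $Q(v)$ is the squared Hilbert–Schmidt norm of the Hermitian part of $i[V,Y]$. Hence $Q(v)\le4$, and $Q(v)$ is $16$-Lipschitz in $W$. Expanding the norm gives

$$Q(v)=1-\operatorname{Re}\operatorname{Tr}(Y^\dagger V^\dagger YV)-\operatorname{Re}\operatorname{Tr}(VYVY)+\operatorname{Re}\operatorname{Tr}(V^2Y^2).$$

For fixed matrices $B,B'$ and traceless $Y$, Schur's lemma gives

$$\mathbb E\big[(WBW^\dagger)\,Y\,(WB'W^\dagger)\big]=\frac{\operatorname{Tr}B\operatorname{Tr}B'-\operatorname{Tr}(BB')/d}{d^2-1}\,Y.$$

Also, $\mathbb EV^2=\operatorname{Tr}(\Lambda^{2j})\,\mathbb I/d$. By (C6),

$$|\mathbb EQ(v)-1|\le2\cdot\frac{(\eta d/8)^2+1}{d^2-1}+\frac\eta8\le\frac\eta4.$$

Lemma A.1 now gives $\xi\le2e^{-c'\eta^2d}$, with $\kappa=4$. Condition (C2) holds once $\eta^2d\ge C\ell k$, that is, once $d\ge Cs\ell^7$. This follows from our assumption, so $V$ is diffuse.

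By Lemma C.3, some $U$ satisfies that lemma's conclusion for every $(s,m)$-trial. Since $F$ is nonincreasing and $2^{-\ell}\le s/d$, we obtain

$$F(\beta)\le C\Big(\frac1{1+\beta}+\frac{s\ell^8}d\Big)\qquad\text{for all }\beta\ge0.$$

Lemma C.1 completes the proof. ∎
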